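# A Short Proof of the Convergence Rates of Block Thresholded Wavelet Estimators with Long Memory Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the rates of Li and Xiao for block thresholded wavelet estimation over the Hall–Kerkyacharian–Picard class. The design is equispaced, the errors are stationary Gaussian with covariance asymptotic to $C_0k^{-\alpha}$, $0<\alpha\le1$, and the wavelets are Coiflets whose supports fit the windows defining the class. One argument covers $\alpha<1$ and $\alpha=1$, without variance asymptotics or Borell's inequality. The thresholds must have the order prescribed by Li and Xiao and exceed the variances of the empirical coefficients by a fixed factor. This always holds for 48 times the exact variance. For 48 times the asymptotic variance it can fail at the finest levels, and we show that the estimator is then inconsistent.

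**Short title:** Block Thresholding with Long Memory Data
**Mathematics Subject Classification:** Primary: 62G08; Secondary: 62C20
**Keywords:** Block thresholding; long range dependence; oracle inequality; rate of convergence; wavelets

## 1 Introduction

Li and Xiao (2007) studied the regression model

$$Y_m=g(m/n)+\varepsilon_m,\qquad m=1,\dots,n,\tag{1.1}$$

with stationary Gaussian errors of memory index $\alpha\in(0,1]$. The function $g$ lies in the class $\mathcal H$ of Hall, et al. (1999), whose members have smoothness $s_2$ apart from a limited set of jumps and rapid oscillations. Their main theorem bounds the integrated risk of a block thresholded wavelet estimator by a multiple of $n^{-2s_2\alpha/(2s_2+\alpha)}$ when $\alpha<1$, and of $(n^{-1}\log n)^{2s_2/(2s_2+1)}$ when $\alpha=1$. Their proof divides the risk into twelve pieces and treats the two regimes separately. It obtains variances and covariances of the empirical coefficients from double Riemann sums, and then applies Borell's inequality.

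In this paper, we derive both rates from three lemmas of a few lines each. A deterministic inequality replaces the division into cases according to the true and empirical sizes of a block. A row sum bound for the covariance matrix of the errors replaces all the covariance calculations. The moment generating function of a chi-squared variable replaces Borell's inequality.

The statement needs one correction. The thresholds of Li and Xiao are 48 times an asymptotic expression for the variance of a coefficient, which their Remark 3.5 identifies with the variance itself. The two can be far apart at the finest levels. With the exact variance, we prove their theorem for all errors in the model. With the asymptotic expression, we prove it whenever the ratio of exact to asymptotic variance is below 48 at every level, and we show that it is false otherwise. Our references to their text are to the manuscript dated October 2, 2006.

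Block thresholding is due to Hall, et al. (1998, 1999), whose splitting of the risk was followed by Li and Xiao and, for other dependent errors, by Yu, et al. (2019). Cai (1999, 2002) developed an approach through oracle inequalities for independent errors, and Chesneau (2008) gave general moment and concentration conditions. The closest argument to ours that we know is that of Chesneau, et al. (2010). They treat a James–Stein block rule in a sequence model, under a condition on truncated noise like our term $T_4$. They verify it for Gaussian noise whose normalized block covariances are bounded, whereas the bound available here grows with the block length. For termwise thresholding under long memory, see Wang (1996), Johnstone and Silverman (1997), and Beran and Shumeyko (2012).

Our tools have familiar sources. Lemma 4.1 is a block version of a type of inequality used by Delyon and Juditsky (1996). Lemma 4.2 is Schur's test on an interval, and Lemma 4.3 is a Chernoff bound as in Laurent and Massart (2000). Caron, et al. (2021) also control dependent Gaussian noise through a trace and a largest eigenvalue, in model selection. The coefficient bounds (4.4) and (4.5) are essentially Proposition 3.2 of Hall, et al. (1999). All of these are proved below in the form we need.

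Section 2 fixes the setting and Section 3 states the results. The rates are proved in Section 4. Section 5, on which that proof does not depend, compares the two kinds of threshold.

## 2 Notations and Estimators

The errors in (1.1) form a centered stationary Gaussian sequence with

$$r(k)=E(\varepsilon_m\varepsilon_{m+k})\sim C_0|k|^{-\alpha}\quad(|k|\to\infty),\qquad C_0>0,\quad 0<\alpha\le1.\tag{2.1}$$

For $x\ge1$, put $w(x)=x^{1-\alpha}$ if $\alpha<1$, and $w(x)=\log(ex)$ if $\alpha=1$. In both cases

$$w(xy)\le w(x)w(y),\qquad \sum_{|k|\le x}|r(k)|\le Cw(x).\tag{2.2}$$

Here and later, $C$ and $c$ are positive constants, independent of $n$, $g$, the level and the block.

Fix integers $v,N\ge1$ and numbers $0\le s_1<s_2<N$ and $\gamma,C_1,C_2,C_3\ge0$. The *windows* at level $i$ are the intervals $J_{ij}=[j2^{-i},(j+v)2^{-i}]$, $j\in\mathbb Z$. Let

$$e_{ij}=\inf_h\ \sup_{x\in J_{ij}}|g(x)-h(x)|,$$

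where $h$ runs over the polynomials of degree less than $N$.

**Definition 2.1** *A measurable function $g$ supported on $[0,1]$ belongs to $\mathcal H$ if, for every $i\ge0$, there is a set $S_i$ of at most $C_32^{i\gamma}$ integers such that*

$$e_{ij}\le C_12^{-is_1}\quad(j\in S_i),\qquad e_{ij}\le C_22^{-is_2}\quad(j\notin S_i).$$

The original definition also requires $h(j2^{-i})=g(j2^{-i})$. Omitting this can only enlarge the class. If $v\ge2$, then $\|g\|_\infty\le C$ on $\mathcal H$. Indeed, the polynomial approximating $g$ on $[0,v]$ is bounded by a constant on $(1,v]$, where $g$ vanishes, and hence by another constant on $[0,1]$.

Like Li and Xiao, we work with a Coiflet basis adapted to $[0,1]$; see Cohen, et al. (1993) and Johnstone and Silverman (2004) for edge corrections. Thus $\phi$ and $\psi$ are orthonormal father and mother wavelets, with $\int\phi=1$ and $\int x^k\phi(x)\,dx=0$ for $1\le k<N$. From some level on, we have spaces $V_{i+1}=V_i\oplus W_i$ with dense union in $L^2[0,1]$, and orthonormal bases $\{\phi_{ij}\}$ of $V_i$ and $\{\psi_{ij}\}$ of $W_i$. To match the data we number them by $1\le j\le2^i$, setting to zero any edge function that a construction omits. We assume the following for some fixed integers $0\le a\le v$ and $b\ge0$.

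* **(W1)** $\phi_{ij}$ and $\psi_{ij}$ vanish outside $J_{i,j-a}$.
* **(W2)** Every $\psi_{ij}$ is orthogonal to the polynomials of degree less than $N$.
* **(W3)** For $b<j\le2^i-b$, we have $\phi_{ij}(x)=2^{i/2}\phi(2^ix-j)$ and $\psi_{ij}(x)=2^{i/2}\psi(2^ix-j)$. If $v=1$, no edge correction is needed and $b=0$.

Condition (W1) is the assumption of Li and Xiao that supports fit inside windows. They express it with supports of unit length and $v=1$. Taken literally, that leaves only the Haar system, so we allow any $v$.

Let $n=2^{i_1}$, and choose $i_0$ and the block length $l$ by

$$2^{i_0}\le n^{\alpha/(2N+\alpha)}<2^{i_0+1},\qquad l=\lceil(\log n)^\theta\rceil,\qquad\theta>1/\alpha.$$

The indices at each level are divided into consecutive blocks $\Gamma$ of length $l$, the last possibly shorter. Put

$$\hat G=n^{-1/2}\sum_{m=1}^nY_m\phi_{i_1m},\qquad \hat\beta_{ij}=\langle\hat G,\psi_{ij}\rangle.$$

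For thresholds $\delta_i>0$, the estimator is

$$\hat g=\sum_j\langle\hat G,\phi_{i_0j}\rangle\phi_{i_0j}+\sum_{i=i_0}^{i_1-1}\sum_\Gamma I\Big(\sum_{j\in\Gamma}\hat\beta_{ij}^2>l\delta_i\Big)\sum_{j\in\Gamma}\hat\beta_{ij}\psi_{ij}.\tag{2.3}$$

Call $j$ *interior* if $b+2v<j\le2^i-b-2v$. We always take $n$ large enough that level $i_0$ is available and has interior indices. Let $\sigma_i^2$ be the largest variance of $\hat\beta_{ij}$ over interior $j$; Section 5 shows that these variances are equal. Their asymptotic counterpart is

$$\tau_i^2=C_4\,\frac{w(n2^{-i})}{n},\qquad C_4=\begin{cases}C_0\iint|x-y|^{-\alpha}\psi(x)\psi(y)\,dx\,dy,&\alpha<1,\\[2pt]2C_0,&\alpha=1.\end{cases}\tag{2.4}$$

The constant $C_4$ is positive because $|x|^{-\alpha}$ has a positive Fourier transform for $0<\alpha<1$. With $\delta_i=48\tau_i^2$, formula (2.3) gives the estimators that Li and Xiao call $\hat g$ for $\alpha<1$ and $\hat g_1$ for $\alpha=1$.

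## 3 Main results and discussions

The first theorem gives the rates for every choice of thresholds that has the right order and lies above the noise. Write

$$\gamma_\alpha=1-\frac{2\alpha(s_2-s_1)}{2s_2+\alpha}.$$

**Theorem 3.1** *In the setting of Section 2, let $\gamma<\gamma_\alpha$. Suppose that there are constants $K\ge1$ and $\rho<1$ such that*

$$K^{-1}\tau_i^2\le\delta_i\le K\tau_i^2,\qquad\sigma_i^2\le\rho\,\delta_i\qquad(i_0\le i<i_1).\tag{3.1}$$

*Then there is a constant $C_5$, independent of $n$, for which the following hold.*

*(i). If $\alpha\in(0,1)$, then*

$$\sup_{g\in\mathcal H}E\int(\hat g-g)^2\le C_5\,n^{-2s_2\alpha/(2s_2+\alpha)}.$$

*(ii). If $\alpha=1$, then*

$$\sup_{g\in\mathcal H}E\int(\hat g-g)^2\le C_5\Big(\frac{\log n}{n}\Big)^{2s_2/(2s_2+1)}.$$

The second theorem decides when the thresholds of Li and Xiao give these rates.

**Theorem 3.2** *In the setting of Section 2, let $\gamma<\gamma_\alpha$. There are numbers $q_d>0$, $d\ge1$, depending only on $r$ and $\psi$, such that $\sigma_i^2=q_{i_1-i}\tau_i^2$ and $q_d\to1$. Moreover:*

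*(i). The bounds of Theorem 3.1 hold for $\delta_i=48\sigma_i^2$, and for $\delta_i=\max(48\tau_i^2,2\sigma_i^2)$.*

*(ii). For $\delta_i=48\tau_i^2$, they hold if $q_d<48$ for every $d$. If $q_d\ge48$ for some $d$, the risk at $g=0$ stays bounded away from zero.*

*(iii). Adding independent Gaussian white noise of variance at least $48C_4w(2)$ to the errors preserves (2.1), with the same $C_0$ and $\alpha$, and makes $q_1\ge48$.*

**Remark 3.1** Li and Xiao assume $\gamma<(2s_1+1)/(2s_2+1)$. This bound equals $\gamma_\alpha$ when $\alpha=1$ and is smaller than $\gamma_\alpha$ when $\alpha<1$, so their whole range is covered. Part (i) of Theorem 3.2 is their theorem with thresholds read as in their Remark 3.5. Part (ii) proves the literal version in every case in which it is true.

**Remark 3.2** The variance formulas (4.12) and (4.16) of Li and Xiao require $n2^{-i}\to\infty$, but are used up to $i=i_1-1$, for instance in their (4.40). This is the step that fails in part (iii). Since $q_d\to1$, the second rule in part (i) repairs their thresholds by changing only a bounded number of the finest levels.

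**Remark 3.3** Like the original theorem, Theorem 3.1 is an upper bound. For matching lower bounds over Hölder classes of integer smoothness, under a family of Gaussian long memory errors, see Hall and Hart (1990).

**Remark 3.4** One may prefer to cut the windows in Definition 2.1 off at $0$ and $1$. The proof is then unchanged if $b=0$. If $b>0$, it applies to every uniformly bounded subset of the resulting class.

## 4 Proof of Theorem 3.1

Put

$$\eta=\frac{w(n)}n,\qquad p=\frac{2s_2}{2s_2+\alpha},\qquad t_i^2=l\delta_i.$$

Both parts of the theorem assert that the risk is $O(\eta^p)$. Directly from the definitions, $n^{-\alpha}\le\eta\le1$ and

$$\tau_i^2\le C\eta\,2^{-i(1-\alpha)},\qquad\gamma_\alpha=p(1-\alpha)+(1-p)(2s_1+1).\tag{4.1}$$

Fix $\kappa\in[1/2,1)$ with $\kappa^4>\rho$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2[0,1]$.

**Lemma 4.1** *Let $y=\beta+u+z$ be a sum of vectors, let $t>0$, and put*

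$$M=\min(|\beta|,t)+|u|+|z|\,I(|z|>\kappa t).$$

*Then $|y\,I(|y|>t)-\beta|\le3M/(1-\kappa)$.*

**Proof** If $M<(1-\kappa)t$, then $|\beta|<t$ and, since $1-\kappa\le\kappa$, also $|z|\le\kappa t$. Hence $|y|\le M+\kappa t<t$, and the error is $|\beta|\le M$. If $M\ge(1-\kappa)t$, note that thresholding moves $y$ by at most $t$. The error is therefore at most $t+|u|+|z|\le2t+M\le3M/(1-\kappa)$. ∎

Let $G=E\hat G$ and $Z=\hat G-G=n^{-1/2}\sum_m\varepsilon_m\phi_{i_1m}$. For a block $\Gamma$ at level $i$, write $f_\Gamma=(\langle f,\psi_{ij}\rangle)_{j\in\Gamma}$. Apply Lemma 4.1 to

$$\hat G_\Gamma=g_\Gamma+(G-g)_\Gamma+Z_\Gamma,\qquad t=t_i.$$

On $V_{i_0}$ the error $\hat g-g$ has the coefficients of $(G-g)+Z$, and at levels $i\ge i_1$ it has those of $G-g$. Parseval's identity thus gives

$$E\|\hat g-g\|^2\le C(T_1+T_2+T_3+T_4),\tag{4.2}$$

where

$$\begin{aligned}
T_1&=\|G-g\|^2,&T_2&=\sum_jE\langle Z,\phi_{i_0j}\rangle^2,\\
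T_3&=\sum_{i=i_0}^{i_1-1}\sum_\Gamma\min(|g_\Gamma|^2,t_i^2),\qquad&T_4&=\sum_{i=i_0}^{i_1-1}\sum_\Gamma E\big\{|Z_\Gamma|^2I(|Z_\Gamma|>\kappa t_i)\big\}.
\end{aligned}$$

For fixed $n$, the last three terms are bounded uniformly in $g$, and our bound for $T_1$ will hold for every $n$. We may therefore take $n$ large. Then $l\le2^{i_0}$, so level $i$ has at most $2^{i+1}/l$ blocks, and (3.1) and (4.1) give

$$\sum_{\Gamma\text{ at level }i}t_i^2\le C\eta\,2^{i\alpha}.\tag{4.3}$$

The next lemma contains all that we need about the dependence.

**Lemma 4.2** *Let $i\le i_1$ and $L\ge1$. If $f$ vanishes outside an interval of length $Lv2^{-i}$, then*

$$E\langle Z,f\rangle^2\le Cw(L)\,\tau_i^2\,\|f\|^2.$$

**Proof** Put $f_m=\langle f,\phi_{i_1m}\rangle$, so that $\sum f_m^2\le\|f\|^2$. By (W1), $f_mf_{m'}=0$ unless $|m-m'|\le2vLn2^{-i}$. Using $|f_mf_{m'}|\le(f_m^2+f_{m'}^2)/2$ and then (2.2), we get

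$$E\langle Z,f\rangle^2=\frac1n\sum_{m,m'}r(m-m')f_mf_{m'}\le\frac{\|f\|^2}{n}\sum_{|k|\le2vLn2^{-i}}|r(k)|\le Cw(L)\tau_i^2\|f\|^2.\qquad∎$$

We now bound the four terms in turn.

**Bound for $T_1$:** By (W2), we may subtract from $g$ any polynomial $h$ of degree less than $N$ without changing $\beta_{ij}=\langle g,\psi_{ij}\rangle$. So (W1) and the Cauchy–Schwarz inequality give

$$|\beta_{ij}|\le\sqrt v\,2^{-i/2}e_{i,j-a}.\tag{4.4}$$

For $b<m\le n-b$, the moments of $\phi$ give $\langle h,\phi_{i_1m}\rangle=n^{-1/2}h(m/n)$. Since $m/n\in J_{i_1,m-a}$, the same subtraction yields

$$|\langle g,\phi_{i_1m}\rangle-n^{-1/2}g(m/n)|\le(1+\sqrt v)\,n^{-1/2}e_{i_1,m-a}.\tag{4.5}$$

For the at most $2b$ other values of $m$, the left side is at most $Cn^{-1/2}$, because $b>0$ implies $v\ge2$ and so $\|g\|_\infty\le C$. Expanding $G-g$ in the $\phi_{i_1m}$ and the $\psi_{ij}$ with $i\ge i_1$, we obtain

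$$T_1\le\frac Cn+C\sum_{i\ge i_1}2^{-i}\sum_{j=1}^{2^i}e_{i,j-a}^2\le C\big(n^{-1}+n^{-2s_2}+n^{-(2s_1+1-\gamma)}\big).$$

The numbers $1$ and $2s_2$ exceed $\alpha p$. So does $2s_1+1-\gamma$, since $2s_1+1-\gamma_\alpha=p(2s_1+\alpha)$ by (4.1). Hence $T_1\le Cn^{-\alpha p}\le C\eta^p$.

**Bound for $T_2$:** Let $D=\eta^{-1/(2s_2+\alpha)}$, so that $\eta D^\alpha=D^{-2s_2}=\eta^p$. Since $N>s_2$, we have $2^{i_0}\le D$ for large $n$. Lemma 4.2 with $L=1$ gives

$$T_2\le C2^{i_0}\tau_{i_0}^2\le C\eta\,2^{i_0\alpha}\le C\eta^p.$$

**Bound for $T_3$:** The function $x\mapsto\min(x,t_i^2)$ is subadditive on $[0,\infty)$. We may thus count each coefficient with $j-a\in S_i$ separately and keep the others in their blocks. By (4.1), (4.3) and (4.4), level $i$ contributes at most

$$C\min\big(\eta2^{i\alpha},\,2^{-2is_2}\big)+C2^{i\gamma}\min\big(l\eta2^{-i(1-\alpha)},\,2^{-i(2s_1+1)}\big).$$

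The first expression decreases geometrically on both sides of $2^i=D$, so its sum is $O(\eta^p)$. In the second, use $\min(x,y)\le x^py^{1-p}$ and the formula for $\gamma_\alpha$ in (4.1). This gives

$$T_3\le C\eta^p+C(l\eta)^p\sum_{i\ge i_0}2^{-i(\gamma_\alpha-\gamma)}\le C\eta^p,$$

because $2^{i_0}$ grows like a power of $n$ and $l$ like a power of $\log n$.

**Bound for $T_4$:** We use the following lemma, proved at the end of the section.

**Lemma 4.3** *Let $z$ be a centered Gaussian vector whose covariance eigenvalues are at most $\Lambda$, and suppose that $E|z|^2\le\kappa^4t^2$. Then, with $c=\kappa^2(1-\kappa)^2/4$,*

$$E\big\{|z|^2I(|z|>\kappa t)\big\}\le2t^2\exp(-ct^2/\Lambda).$$

A block contains a bounded number of indices that are not interior, and each has variance at most $C\tau_i^2$ by Lemma 4.2. Hence, by (3.1), for large $n$,

$$E|Z_\Gamma|^2\le l\sigma_i^2+C\tau_i^2\le(\rho+C/l)\,t_i^2\le\kappa^4t_i^2.$$

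All linear combinations of the wavelets in a block vanish outside an interval of length $lv2^{-i}$. So Lemma 4.2 with $L=l$ bounds the covariance eigenvalues of $Z_\Gamma$ by $Cw(l)\tau_i^2\le Cw(l)t_i^2/l$. Lemma 4.3 and (4.3) now give

$$T_4\le C\eta\,n^\alpha\exp\{-c\,l/w(l)\}.$$

Since $\theta>1/\alpha$, the ratio $l/w(l)$ grows faster than $\log n$. Therefore $T_4\le C\eta\le C\eta^p$, and Theorem 3.1 follows from (4.2). ∎

**Proof of Lemma 4.3** Let $\lambda_j$ be the eigenvalues, and put $s=(1-\kappa)/(2\Lambda)$. Since $-\log(1-x)\le x/\kappa$ for $0\le x\le1-\kappa$,

$$Ee^{s|z|^2}=\prod_j(1-2s\lambda_j)^{-1/2}\le\exp\Big(\frac s\kappa\sum_j\lambda_j\Big)\le e^{s\kappa^3t^2}.$$

Markov's inequality gives $P(|z|>\kappa t)\le e^{-s\kappa^2(1-\kappa)t^2}=e^{-2ct^2/\Lambda}$. Also $E|z|^4\le3(E|z|^2)^2\le3t^4$. The Cauchy–Schwarz inequality completes the proof. ∎

## 5 Proof of Theorem 3.2

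We first compute the variances by means of the autocorrelation wavelet, a standard device in time series analysis (see Nason, et al. 2000). Let

$$A(x)=\int\psi(y)\psi(y+x)\,dy.$$

This function is continuous and supported in $[-v,v]$, and $|A|\le A(0)=1$.

Put $d=i_1-i$ and $R=2^d$. If $j$ is interior, (W1) shows that $\psi_{ij}$ is orthogonal to the edge functions at level $i_1$. Thus $\psi_{ij}=\sum_mc_m\phi_{i_1m}$ is a finite combination of translates of one function. Their orthonormality gives

$$\sum_mc_mc_{m+k}=\int\psi_{ij}(x)\psi_{ij}(x+k/n)\,dx=A(k/R).$$

Since $\hat\beta_{ij}-E\hat\beta_{ij}=n^{-1/2}\sum c_m\varepsilon_m$, every interior coefficient has variance $q_d\tau_i^2$, where

$$q_d=\frac1{C_4w(R)}\sum_kr(k)A(k/R).\tag{5.1}$$

The spectral measure of the errors is nonzero, and it has no atoms because $r(k)\to0$. The polynomial $\sum c_m\zeta^m$ has finitely many zeros on the unit circle. Hence $\sum c_m\varepsilon_m$ has positive variance, and $q_d>0$.

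By (2.1), replacing the sum in (5.1) by $C_0\sum_{k\ne0}|k|^{-\alpha}A(k/R)$ changes it by $o(w(R))$ as $R\to\infty$. If $\alpha<1$, the new sum divided by $R^{1-\alpha}$ is a Riemann sum. By dominated convergence it tends to $C_0\int|x|^{-\alpha}A(x)\,dx=C_4$. If $\alpha=1$, fix a small $x_0>0$. The terms with $|k|>x_0R$ have a sum bounded in $R$, while in the others $A(k/R)$ is uniformly close to $1$. Letting $R\to\infty$ and then $x_0\to0$ shows that the sum is asymptotic to $2C_0\log R$. In both cases $q_d\to1$.

The $q_d$ are therefore bounded above and away from zero, so both rules in (i) satisfy (3.1). If every $q_d$ is less than $48$, then $\sup_d q_d<48$, and $\delta_i=48\tau_i^2$ satisfies (3.1) as well.

Suppose next that $q_d\ge48$ for some $d$. Take $g=0$, $\delta_i=48\tau_i^2$ and $i=i_1-d$. For a block of $l$ interior indices, $Q=|Z_\Gamma|^2$ has mean $l\sigma_i^2\ge t_i^2$. The variable $X=Q-EQ$ is a nonzero linear combination of independent centered $\chi_1^2$ variables, so $EX^4\le15(EX^2)^2$. The Hölder and Cauchy–Schwarz inequalities give

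$$\frac{EX^2}{15}\le\frac{(EX^2)^3}{EX^4}\le(E|X|)^2=4(EX_+)^2\le4\,EX^2\,P(X>0).$$

With probability at least $1/60$, then, the block is kept and contributes more than $t_i^2$ to the loss. There are $(1+o(1))2^i/l$ such blocks. Consequently

$$\liminf_{n\to\infty}E\|\hat g\|^2\ge\frac{48}{60}\,C_4\,2^{-d}w(2^d)>0,$$

which proves (ii).

Finally, independent white noise of variance $\nu$ changes only $r(0)$. By (5.1), it increases $q_1$ by $\nu/(C_4w(2))$. This proves (iii). ∎
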